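\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\DA}{\mathscr{D}(\mathscr{A})}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathscr{Q}}}

\title{A short proof of local state-feedback stabilization for semilinear\\
single-track vehicle models with dissipative distributed tire friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

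\begin{document}
\maketitle

\noindent\textbf{Abstract.}
This paper gives a simpler proof of the state-feedback theorem of Romano, Aamo,
Krsti\'c, {\AA}slund, and Frisk for all-wheel-steering vehicles with distributed tire
friction. The theorem assumes strictly dissipative tire dynamics and a Lipschitz
friction term, and gives exponential convergence under smallness conditions on the
target equilibrium and the initial state. The proof rests on two observations. First,
all the nonlocal terms of the tire equation come from one invertible factor, so that
the controller kernel is given by an elementary formula. Second, the controller is a
gradient feedback, so that the Lyapunov estimate follows from a single passivity
inequality, obtained directly for mild solutions. The control law, the gain, and the
admissible equilibria and initial states are those of the original theorem. The decay
rate and the overshoot constant are uniform over those initial states.

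\medskip
\noindent\textit{Keywords:} Vehicle dynamics; distributed friction; ODE-PDE systems;
passivity; gradient feedback; mild solutions

\section{Introduction}

The lateral stability of a road vehicle depends on forces that build up as the tire
tread travels through the contact patch. Distributed friction models describe this
process by a transport partial differential equation (PDE) \citep{Canudas}. Coupling
that PDE to the ordinary differential equation (ODE) of the rigid body produces the
semilinear single-track models of \citet{Model}. Two features make these models
delicate to control: the steering input enters a nonsmooth friction term, and a
flexible tire carcass introduces nonlocal terms, one of which is unbounded.

For linear models, tracking controllers were obtained in \citet{Tracking}. For
semilinear ones, finite-dimensional designs were justified in \citet{Singular} when
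the tire dynamics are sufficiently fast. The result considered here is Theorem~3.1 of
\citet{Source}, which gives local exponential stabilization with no separation of time
scales. Its original proof, which appears to be the only one available, first solves a
nonlocal matrix boundary value problem by inverting the generator of a stable
semigroup. The solution is normalized by a static gain, whose invertibility is left to
a separate calculation. Three backstepping steps then lead through an open-loop and a
closed-loop target PDE to a Lyapunov estimate for regular solutions. Finally, a density
argument is invoked to reach mild solutions.

In this context, the present paper shows that much of this construction can be avoided.
\begin{enumerate}
\item The right-hand side of the tire PDE is an invertible operator applied to a local
expression. This replaces the nonlocal problem with two scalar constant-coefficient
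ODEs, makes the static gain visibly positive, and settles semigroup generation.
\item The feedback is a gradient law in the original variables. Consequently, all the
terms containing the force error cancel at once, and neither the closed-loop target PDE
nor an expanded derivative of the virtual control is needed.
\item The only PDE estimate comes from one step of the variation of constants formula.
No regularity theory or approximation of the nonlinear closed loop is required.
\end{enumerate}

The controller, the Lyapunov functional, and its error variable are part of the
statement being proved, and are due to \citet{Source}. The elementary bounds on the
last cross term and on the friction remainder also follow that work. The stationary
profile for a rigid carcass, and the observation that flexibility does not change it,
are found in \citet[Sections 2.2.1 and 3.1.2]{Model}; the factorization explains this
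coincidence. Gradient feedback goes back to \citet{JQ}, and its use in cascades with a
passive subsystem to \citet{KS}. Measuring the storage from a forced steady state is
the idea behind equilibrium-independent passivity \citep{HAP}. Energy inequalities and
Dini derivatives along mild solutions are standard tools; see, e.g., \citet{Marinelli}
and \citet{MW}. The contribution here is their combination into a short and complete
proof, which uses no result from the vehicle literature.

Section~\ref{s:model} recalls the model and proves two lemmas on the tire subsystem.
Section~\ref{s:control} deduces the theorem, and Section~\ref{s:conclusion} concludes.

\subsection*{Notation}

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and
$\|K\|_\infty\triangleq\sup_{\xi\in[0,1]}\|K(\xi)\|$. The spaces $L^2$ and $H^1$
consist of $\R^2$-valued functions on $(0,1)$, and the state space
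$\mathcal{X}\triangleq\R^2\times L^2$ carries the product Hilbert norm. Vectors are
identified with constant functions. A prime denotes $\partial/\partial\xi$, and $D^+$
is the upper right Dini derivative in time. Recall that a continuous function with
$D^+f\le0$ on an interval is nonincreasing there.

\section{Model description and preliminaries}\label{s:model}

Section~\ref{s:eq} states the equations. Section~\ref{s:ass} gives the assumptions and
their consequences for the tire subsystem.

\subsection{Model description}\label{s:eq}

Let $X(t)\in\R^2$ collect the lateral velocity and the yaw rate, $z(t)\in L^2$ the
front and rear bristle deflections, and $U(t)\in\R^2$ the steering angles. The model of
\citet[Eqs.~(7)--(10)]{Source} reads
\begin{subequations}\label{e:sys}
\begin{align}
\dot X&=A_1X+G_1\K_1z+b,\label{e:ode}\\
\dot z&=\A z+\theta\Sigma(v)\J z+Hv,\qquad v\triangleq A_2X+G_2U,\label{e:pde}
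\end{align}
\end{subequations}
where $v$ is the rigid relative velocity, $b\in\R^2$ is a constant disturbance, and
$\theta\ge0$. Of the constant $2\times2$ matrices $A_1,A_2,G_1,G_2$, it matters only
that $A_1$ is nilpotent and that $G_1,G_2$ are invertible. The tire coefficients are
\begin{gather*}
\Lambda\triangleq\diag(\lambda_i),\qquad H\triangleq2\diag(1-\psi_i),\qquad
K_1(\xi)\triangleq\diag\bigl(F_{zi}\sigma_i\bar p_i(\xi)\bigr),\\
\Sigma(v)\triangleq-\diag\bigl(\sigma_i|v_i|_\varepsilon/\mu_i(v_i)\bigr),
\qquad i\in\{1,2\}.
\end{gather*}
Here $\lambda_i,F_{zi},\sigma_i>0$, the parameter $\psi_i\in[0,1)$ measures carcass
flexibility, $\mu_i(\cdot)>0$ is the friction coefficient, and $|\cdot|_\varepsilon$ is
the absolute value or a regularization of it. The normalized pressures
$\bar p_i\in C^1([0,1])$ are positive with unit integral, as is the case for the
exponential profiles of \citet{Source}. The operators are
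\begin{subequations}\label{e:ops}
\begin{align}
\K_1\zeta&\triangleq\int_0^1K_1\zeta\dd\xi,\qquad
(\J\zeta)_i\triangleq\zeta_i-\psi_i\int_0^1\bar p_i\zeta_i\dd\xi,\\
(\A\zeta)_i&\triangleq-\lambda_i\zeta_i'
+\lambda_i\psi_i\Bigl[\bar p_i(1)\zeta_i(1)-\int_0^1\bar p_i'\zeta_i\dd\xi\Bigr],
\label{e:A}
\end{align}
\end{subequations}
with $\DA\triangleq\{\zeta\in H^1\mid\zeta(0)=0\}$. The operator $\J$ is $I+\K_2$ in
the original notation.

Throughout, $(X^\star,z^\star)\in\R^2\times\DA$ is an equilibrium of \eqref{e:sys} for
a constant input $U^\star$, and
\[
v^\star\triangleq A_2X^\star+G_2U^\star,\qquad X_\delta\triangleq X-X^\star,\qquad
\Delta(v)\triangleq\Sigma(v)-\Sigma(v^\star).
\]

\subsection{Assumptions and preliminaries}\label{s:ass}

The positive diagonal weight $\Q(\xi)\triangleq K_1(\xi)H^{-1}$ defines the inner
product $\ip{f}{g}\triangleq\int_0^1f\T\Q g\dd\xi$, whose norm $\|\cdot\|_\Q$ is
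equivalent to that of $L^2$. By construction,
\begin{equation}\label{e:adj}
\ip{\zeta}{Hy}=y\T\K_1\zeta,\qquad \zeta\in L^2,\ y\in\R^2.
\end{equation}
The two hypotheses below are those of \citet{Source}.

\begin{assumption}[Strict dissipativity]\label{a:1}
There is $\omega>0$ such that $\ip{\zeta}{\A\zeta}\le-\omega\|\zeta\|_{L^2}^2$ for all
$\zeta\in\DA$.
\end{assumption}

\begin{assumption}[Dissipativity and Lipschitz continuity]\label{a:2}
The map $\Sigma$ is globally Lipschitz, and $\ip{\zeta}{\Sigma(y)\J\zeta}\le0$ for all
$y\in\R^2$ and $\zeta\in L^2$.
\end{assumption}

Two textbook facts are used \citep[Theorems 1.4.3 and 6.1.4]{Pazy}.
\begin{itemize}
\item[(F1)] A densely defined linear operator $\mathscr O$ on a Hilbert space generates
a $C_0$-semigroup if $\langle\zeta,\mathscr O\zeta\rangle\le0$ on its domain and
$sI-\mathscr O$ is onto for some $s>0$.
\item[(F2)] Let $\mathscr O$ generate a $C_0$-semigroup $S$, and let $f$ be Lipschitz
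on bounded sets. For every $u_0$, the equation $\dot u=\mathscr Ou+f(u)$ has a unique
maximal \emph{mild solution}, that is, a continuous solution of
$u(t)=S(t)u_0+\int_0^tS(t-s)f(u(s))\dd s$ on an interval $[0,t_{\max})$. If this
solution is bounded, then $t_{\max}=\infty$.
\end{itemize}

The first lemma removes the nonlocal terms from the stationary problem. Define the
diagonal matrices
\begin{equation}\label{e:R}
R(\xi)\triangleq2\Lambda^{-1}\int_0^\xi
\exp\bigl(s\theta\Lambda^{-1}\Sigma(v^\star)\bigr)\dd s,
\qquad \Psi\triangleq\int_0^1K_1R\dd\xi .
\end{equation}
The diagonal entries of $\Psi$ are integrals of positive functions, so $\Psi$ is
invertible.

\begin{lemma}[Stationary profiles and semigroup]\label{l:fact}
For every $w\in\R^2$, the function $\zeta=Rw$ is the unique solution in $\DA$ of
\begin{equation}\label{e:stat}
\A\zeta+\theta\Sigma(v^\star)\J\zeta+Hw=0.
\end{equation}
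In particular, $z^\star=Rv^\star$. Under Assumption~\ref{a:1}, $\A$ generates a
$C_0$-semigroup $S$ on $L^2$, and
\begin{equation}\label{e:S}
\|S(h)\zeta\|_\Q^2\le\|\zeta\|_\Q^2-2\omega\int_0^h\|S(s)\zeta\|_{L^2}^2\dd s,
\qquad \zeta\in L^2,\ h\ge0.
\end{equation}
\end{lemma}

\begin{proof}
In component $i$, the operator $\J$ multiplies constants by $1-\psi_i>0$ and fixes the
functions of zero $\bar p_i$-mean. Hence it is boundedly invertible, and $Hw=\J(2w)$.
It also commutes with constant diagonal matrices. Integration by parts turns the
bracket in \eqref{e:A} into $\int_0^1\bar p_i\zeta_i'\dd\xi$, so that
$\A\zeta=-\J\Lambda\zeta'$. Therefore,
\begin{equation}\label{e:fact}
\A\zeta+\theta\Sigma(v^\star)\J\zeta+Hw
=\J\bigl(-\Lambda\zeta'+\theta\Sigma(v^\star)\zeta+2w\bigr).
\end{equation}
Thus \eqref{e:stat} is the initial value problem
$\Lambda\zeta'=\theta\Sigma(v^\star)\zeta+2w$, $\zeta(0)=0$, whose solution is $Rw$.

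Next, $\A$ has the bounded inverse $f\mapsto-\int_0^\xi\Lambda^{-1}(\J^{-1}f)(s)\dd s$.
Hence $sI-\A=(s\A^{-1}-I)\A$ is onto for small $s>0$, and (F1) applies with
$\ip{\cdot}{\cdot}$. For $\zeta\in\DA$, integrating Assumption~\ref{a:1} along
$S(s)\zeta$ gives \eqref{e:S}. Both sides of \eqref{e:S} are continuous in
$\zeta\in L^2$, so it holds on $L^2$.
\end{proof}

The second lemma measures the stored energy from a profile $Rw$ that may move in time.
For $w=0$, it reduces to the passivity property in \citet[Proposition~2.2]{Source}.

\begin{lemma}[Passivity relative to a moving profile]\label{l:pass}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold. On an interval $[0,T)$, let $v$ be
continuous, let $z$ be a mild solution of the PDE in \eqref{e:pde} with input $v$, and
let $w\in C^1([0,T);\R^2)$. Then $\zeta\triangleq z-Rw$ satisfies, at every time,
\begin{equation}\label{e:pass}
D^+\tfrac12\|\zeta\|_\Q^2\le-\omega\|\zeta\|_{L^2}^2+(v-w)\T\K_1\zeta
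-\ip{\zeta}{R\dot w}+\theta\ip{\zeta}{\Delta(v)\J Rw}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$, omit it as an argument, and let $h\downarrow0$. The variation of constants
formula has a continuous integrand, and $Rw\in\DA$ solves \eqref{e:stat}. Hence, in
$L^2$,
\begin{align*}
z(t+h)&=S(h)z+h\bigl(\theta\Sigma(v)\J z+Hv\bigr)+o(h),\\
S(h)Rw&=Rw-h\bigl(\theta\Sigma(v^\star)\J Rw+Hw\bigr)+o(h).
\end{align*}
Writing $z=\zeta+Rw$ and subtracting $Rw(t+h)=Rw+hR\dot w+o(h)$ gives
\[
\zeta(t+h)=S(h)\zeta+hg+o(h),\qquad
g\triangleq\theta\Sigma(v)\J\zeta+H(v-w)-R\dot w+\theta\Delta(v)\J Rw.
\]
Taking squared norms, and using \eqref{e:S} and $S(h)\zeta\to\zeta$, yields
\[
\tfrac12\|\zeta(t+h)\|_\Q^2\le\tfrac12\|\zeta\|_\Q^2
-h\omega\|\zeta\|_{L^2}^2+h\ip{\zeta}{g}+o(h).
\]
The first term of $g$ makes a nonpositive contribution by Assumption~\ref{a:2}, and the
second is evaluated by \eqref{e:adj}.
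\end{proof}

\section{Controller design}\label{s:control}

Section~\ref{s:law} recalls the controller and the constants that enter the theorem.
Section~\ref{s:proof} contains the stability proof. Assumptions~\ref{a:1}
and~\ref{a:2} are in force throughout.

\subsection{State-feedback controller}\label{s:law}

Fix $q>0$, and set $N\triangleq G_1^{-1}(A_1+qI_2)$ and
$M(\xi)\triangleq R(\xi)\Psi^{-1}$. By Lemma~\ref{l:fact}, $\Psi$ and $M$ are the
static gain $\Psi(v^\star)$ and the kernel $M(\cdot,v^\star)$ of \citet{Source}, whose
virtual control is $-NX_\delta$. Choose
\begin{equation}\label{e:w}
w\triangleq v^\star-\Psi^{-1}NX_\delta,\qquad\text{so that}\qquad
Rw=z^\star-MNX_\delta,\qquad \zeta=z-z^\star+MNX_\delta .
\end{equation}
With $Z_M\triangleq\int_0^1M\T\Q\zeta\dd\xi$, the control law and the Lyapunov
functional of that paper are
\begin{align}
U&=U^\star-G_2^{-1}\bigl[(NG_1)\T Z_M+\gamma_1G_1\T X_\delta
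+A_2X_\delta+\Psi^{-1}NX_\delta\bigr],\label{e:U}\\
V&\triangleq\frac12|X_\delta|^2+\frac1{2\gamma_1}\|\zeta\|_\Q^2,\label{e:V}
\end{align}
and the associated positive constants are
\begin{equation}\label{e:gamma}
\gamma_1\triangleq\frac q\omega\|N\|^2\|M\T\Q\|_\infty^2,\qquad
\gamma\triangleq\min\Bigl\{q,\frac{\omega}{\|\Q\|_\infty}\Bigr\}.
\end{equation}
The linear map $(X_\delta,z-z^\star)\mapsto(X_\delta,\zeta)$ is bounded with bounded
inverse, so there are $c_1,c_2>0$ with
\begin{equation}\label{e:equiv}
c_1\|(X_\delta,z-z^\star)\|_{\mathcal X}\le V^{1/2}
\le c_2\|(X_\delta,z-z^\star)\|_{\mathcal X}.
\end{equation}
Finally, as in the original statement, $\eta_1,\eta_2\ge0$ are any constants for which,
in closed loop,
\begin{equation}\label{e:eta}
\frac1{\gamma_1}\ip{\zeta}{\Delta(v)\J z^\star}\le\eta_1V,\qquad
-\frac1{\gamma_1}\ip{\zeta}{\Delta(v)\J MNX_\delta}\le\eta_2V^{3/2}.
\end{equation}
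Such constants exist by the Cauchy--Schwarz inequality. Indeed, $v-v^\star$ is a
bounded linear function of $(X_\delta,\zeta)$ and $\Sigma$ is Lipschitz, so each of
$|X_\delta|$, $\|\zeta\|_\Q$, and $\|\Delta(v)\|$ is at most a constant times
$V^{1/2}$. If $v^\star=0$, then $z^\star=0$ and one may take $\eta_1=0$.

\subsection{Closed-loop stability}\label{s:proof}

Regard $V$ as a function of the original variables $(X,z)$. Its gradient with respect
to $X$ is
\[
P\triangleq X_\delta+\gamma_1^{-1}N\T Z_M.
\]
Since $v-v^\star=A_2X_\delta+G_2(U-U^\star)$ and
$\K_1(z-z^\star)=\K_1\zeta-NX_\delta$, the control law \eqref{e:U} and the ODE
\eqref{e:ode} become, respectively,
\begin{equation}\label{e:grad}
v-w=-\gamma_1G_1\T P,\qquad \dot X-G_1\K_1\zeta=-qX_\delta .
\end{equation}
Along a mild solution of the closed loop, $v$ is continuous and $X$ is $C^1$, because
$\K_1$ is bounded. Lemma~\ref{l:pass} therefore applies, with
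$-\ip{\zeta}{R\dot w}=Z_M\T N\dot X$. Divide \eqref{e:pass} by $\gamma_1$ and add
$X_\delta\T\dot X$. By \eqref{e:w}, \eqref{e:eta}, and the first identity in
\eqref{e:grad}, the result is
\begin{equation}\label{e:key}
D^+V\le P\T\bigl(\dot X-G_1\K_1\zeta\bigr)-\frac{\omega}{\gamma_1}\|\zeta\|_{L^2}^2
+\theta\eta_1V+\theta\eta_2V^{3/2}.
\end{equation}
By the second identity, the first two terms on the right add up to
$-W-(q/\gamma_1)Z_M\T NX_\delta$, where
\[
W\triangleq q|X_\delta|^2+\frac{\omega}{\gamma_1}\|\zeta\|_{L^2}^2\ge2\gamma V.
\]
To bound the cross term, set
\begin{equation}\label{e:kappa}
\kappa\triangleq\|M\T\Q\|_\infty^{-1}
\Bigl(\int_0^1\|M\T(\xi)\Q(\xi)\|^2\dd\xi\Bigr)^{1/2}.
\end{equation}
Here $\kappa<1$, because $M\T\Q$ is continuous and vanishes at $\xi=0$. The
Cauchy--Schwarz inequality gives $|Z_M|\le\kappa\|M\T\Q\|_\infty\|\zeta\|_{L^2}$, and
hence, by \eqref{e:gamma},
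\[
\frac q{\gamma_1}|Z_M\T NX_\delta|
\le\kappa\sqrt{\frac{q\omega}{\gamma_1}}\,|X_\delta|\,\|\zeta\|_{L^2}
\le\frac\kappa2W.
\]
Consequently, every mild solution of the closed loop satisfies
\begin{equation}\label{e:final}
D^+V\le-(1-\kappa)\gamma V-\bigl(\gamma-\theta\eta_1-\theta\eta_2V^{1/2}\bigr)V.
\end{equation}
The main result now follows.

\begin{theorem}[{\citealp[Theorem~3.1]{Source}}]\label{t:main}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold, and let the equilibrium
$(X^\star,z^\star)$ be such that $\theta\eta_1<\gamma$. Take any
$(X_0,z_0)\in\mathcal X$ with
\begin{equation}\label{e:ic}
V(0)<\Bigl(\frac{\gamma-\theta\eta_1}{\theta\eta_2}\Bigr)^2,
\end{equation}
where the right-hand side is $+\infty$ if $\theta\eta_2=0$. Then the closed loop
\eqref{e:sys}, \eqref{e:U} has a unique mild solution
$(X,z)\in C^0([0,\infty);\mathcal X)$ starting at $(X_0,z_0)$, and
\begin{equation}\label{e:decay}
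\|(X(t)-X^\star,z(t)-z^\star)\|_{\mathcal X}
\le\beta\mathrm e^{-\sigma t}\|(X_0-X^\star,z_0-z^\star)\|_{\mathcal X},
\qquad t\ge0.
\end{equation}
The constants $\beta\triangleq c_2/c_1$ and $\sigma\triangleq(1-\kappa)\gamma/2>0$ do
not depend on the initial condition.
\end{theorem}

\begin{proof}
In closed loop, $v$ is a continuous affine function on $\mathcal X$. The system is
therefore a perturbation of the generator $\diag(0,\A)$ by a map that is Lipschitz on
bounded sets, and (F2) provides a unique mild solution on $[0,t_{\max})$.

By \eqref{e:ic}, the quantity $\gamma-\theta\eta_1-\theta\eta_2V^{1/2}$ is initially
positive. As long as it remains so, \eqref{e:final} gives
$D^+(\mathrm e^{2\sigma t}V)\le0$, and thus
\begin{equation}\label{e:Vdecay}
V(t)\le\mathrm e^{-2\sigma t}V(0).
\end{equation}
That quantity cannot have a first zero, since at such a time continuity would give
$V\le V(0)$, making it positive. Hence \eqref{e:Vdecay} holds on $[0,t_{\max})$, and
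\eqref{e:equiv} turns it into \eqref{e:decay}. In particular, the solution is bounded,
so $t_{\max}=\infty$.
\end{proof}

Two remarks compare the result with the original one. Neither is used in the proof.

\begin{remark}
In \citet{Source}, the closed loop is written in the variables $(X_\delta,\zeta)$. The
two formulations have the same mild solutions, because $z-\zeta=Rw$ is a $C^1$ function
of time with values in $\DA$. For $\theta=0$, both smallness conditions are void, which
recovers the global statement for linear models. The original Lyapunov estimate gives
the rate $\sigma_0\triangleq(\gamma-\theta\eta_1-\theta\eta_2V(0)^{1/2})/2$, which
tends to zero at the boundary of the set \eqref{e:ic}. Inserting $V\le V(0)$ into
\eqref{e:final} gives the rate $\sigma+\sigma_0$.
\end{remark}

\begin{remark}
The particular nonlocal terms in \eqref{e:ops} serve only to make $R$ explicit. Suppose
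instead that $\J=I+\K_2$ and $\A\zeta=-\Lambda\zeta'+\K_3\zeta$, with arbitrary bounded
linear maps $\K_2\colon L^2\to\R^2$ and $\K_3\colon H^1\to\R^2$, and that both
assumptions hold. As maps from $\DA\subset H^1$ to $L^2$, the operators $\A$ and
$\A_\star\triangleq\A+\theta\Sigma(v^\star)\J$ are compact perturbations of the
isomorphism $\zeta\mapsto-\Lambda\zeta'$. They are injective by strict dissipativity,
and hence invertible by the Fredholm alternative. With $R\triangleq-\A_\star^{-1}H$,
identity \eqref{e:adj} gives
$y\T\Psi y=-\ip{Ry}{\A_\star Ry}\ge\omega\|Ry\|_{L^2}^2>0$ for $y\ne0$. The rest of the
proof is unchanged.
\end{remark}

\section{Conclusions}\label{s:conclusion}

The state-feedback theorem of \citet{Source} was proved under its original
dissipativity, Lipschitz, and smallness hypotheses, with decay constants that are
uniform over the admissible initial states. The factorization \eqref{e:fact} supplies
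the controller kernel in closed form. The gradient identity \eqref{e:grad} reduces the
backstepping analysis to one application of the passivity inequality \eqref{e:pass}.
The output-feedback design and the simulations of the original paper were not
revisited.

\begin{thebibliography}{99}

\bibitem[Canudas-de-Wit et al.(2003)]{Canudas}
Canudas-de-Wit, C., Tsiotras, P., Velenis, E., Basset, M., and Gissinger, G. (2003).
Dynamic friction models for road/tire longitudinal interaction.
\emph{Vehicle System Dynamics} 39, 189--226.

\bibitem[Hines et al.(2011)]{HAP}
Hines, G. H., Arcak, M., and Packard, A. K. (2011).
Equilibrium-independent passivity: A new definition and numerical certification.
\emph{Automatica} 47, 1949--1956.

\bibitem[Jurdjevic and Quinn(1978)]{JQ}
Jurdjevic, V. and Quinn, J. P. (1978).
Controllability and stability.
\emph{Journal of Differential Equations} 28, 381--389.

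\bibitem[Kokotovi\'c and Sussmann(1989)]{KS}
Kokotovi\'c, P. V. and Sussmann, H. J. (1989).
A positive real condition for global stabilization of nonlinear systems.
\emph{Systems \& Control Letters} 13, 125--133.

\bibitem[Marinelli(2025)]{Marinelli}
Marinelli, C. (2025).
A note on stochastic semilinear dissipative evolution equations.
arXiv:2512.18398.

\bibitem[Mironchenko and Wirth(2016)]{MW}
Mironchenko, A. and Wirth, F. R. (2016).
Non-coercive Lyapunov functions for infinite-dimensional systems.
arXiv:1612.06575.

\bibitem[Pazy(1983)]{Pazy}
Pazy, A. (1983).
\emph{Semigroups of Linear Operators and Applications to Partial Differential
Equations}. Springer, New York.

\bibitem[Romano et al.(2026a)]{Model}
Romano, L., Aamo, O. M., {\AA}slund, J., and Frisk, E. (2026a).
Semilinear single-track vehicle models with distributed tyre friction dynamics.
arXiv:2601.06854.

\bibitem[Romano et al.(2026b)]{Tracking}
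Romano, L., Aamo, O. M., {\AA}slund, J., and Frisk, E. (2026b).
Lateral tracking control of all-wheel steering vehicles with intelligent tires.
arXiv:2602.09427.

\bibitem[Romano et al.(2026c)]{Source}
Romano, L., Aamo, O. M., Krsti\'c, M., {\AA}slund, J., and Frisk, E. (2026c).
Passivity-exploiting stabilization of semilinear single-track vehicle models with
distributed tire friction dynamics.
arXiv:2602.08767.

\bibitem[Romano et al.(2026d)]{Singular}
Romano, L., Aamo, O. M., Krsti\'c, M., {\AA}slund, J., and Frisk, E. (2026d).
Stability and stabilization of semilinear single-track vehicle models with distributed
tire friction dynamics via singular perturbation analysis.
arXiv:2602.08757.

\end{thebibliography}
\end{document}
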